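\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{braket}
\usepackage[colorlinks=true]{hyperref}
\usepackage[capitalize,nameinlink,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}[section]
\crefname{fact}{Fact}{Facts}
\Crefname{fact}{Fact}{Facts}

\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{Lossless Quantum Reductions from Boolean Matrix Multiplication to Triangle Detection, with Matching Black-Box Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Doney and Musco showed that a quantum computer can multiply $n\times n$ matrices with one call to an algorithm for $\tr(\bv A^3)$. We study how far this extends to weaker algorithms and smaller superpositions. In the quantum random-access model, we show that a $T(n)$ time algorithm for triangle \emph{detection} gives an $\tilde O(n\,T(n)+n^2)$ time quantum algorithm for Boolean matrix multiplication. The same holds for negative triangle detection and all-pairs shortest paths with polynomially bounded weights. A saving of $n^{\delta}$ over Grover search thus transfers in full, where the best previous reduction transfers $n^{\delta/3}$.

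More generally, suppose that the algorithm counts triangles only up to $t$, and that each call is made on a superposition of $2^{O(s)}$ graphs, where $\log n\le s\le n^2$. We give a reduction with $\tilde O(n^2/s+n^2/\sqrt{st})$ calls and $\tilde O(n^2)$ additional time. For all $s$ and $t$, we prove that this number of calls is optimal up to polylogarithmic factors among black-box reductions that treat the products $\bv A_{ik}\bv B_{kj}$ as arbitrary bits and query them directly $o(n^{5/2})$ times. The Doney--Musco reduction and the classical reduction of Vassilevska Williams and Williams lie at two corners of this tradeoff.
\end{abstract}

\section{Introduction}

Counting the triangles of a graph with adjacency matrix $\bv A$ amounts to computing $\tr(\bv A^3)$, and detecting a triangle amounts to testing whether $\tr(\bv A^3)>0$. Both problems reduce to matrix multiplication. The reverse direction is harder, since a product has $n^2$ entries while these problems return one number or one bit. How much of a matrix product can each call to such an algorithm deliver?

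\smallskip

\noindent\textbf{Reductions to Exact Counting.}
Doney and Musco \cite{DM25} show that one call can deliver all of it. They apply the Bernstein-Vazirani algorithm \cite{BV93} to the linear function $\bv C\mapsto\tr(\bv A\bv B\bv C)$, and recover $\bv A\bv B$ from one call to an algorithm for $\tr(\bv A^3)$ in $\tilde O(n^2)$ additional time. Their reduction uses two strong resources: the exact value of the trace, and a superposition over all $\bv C$, which occupies at least $n^2$ qubits. A detection algorithm is of no use on that superposition. Once $\bv A\bv B$ has many nonzero entries, almost every $\bv C$ closes a triangle.

\smallskip

\noindent\textbf{Reductions to Detection.}
Vassilevska Williams and Williams \cite{VW10} need neither resource. They compute a Boolean product with $\tilde O(n^2)$ classical calls to triangle detection on graphs with $O(n^{1/3})$ vertices, and reduce all-pairs shortest paths (APSP) to negative triangle detection in the same way. Because the graphs are small, a saving of $n^\delta$ for detection becomes a saving of only $n^{\delta/3}$. Doney and Musco ask if this classical reduction can be tightened, and Sheffield, Vassilevska Williams and Xi \cite{SVX26} study the limits of black-box reductions of this kind.

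The same loss appears on quantum computers. Grover search detects a triangle, or a negative triangle, in time $\tilde O(n^{3/2})$, and it computes Boolean products and APSP in time $\tilde O(n^{5/2})$. The best reduction that we know of, stated for negative triangles by Ambainis et al.\ \cite[Theorem 3.8]{ABL22}, turns time $n^{3/2-\delta}$ for detection into time $\tilde O(n^{5/2-\delta/3})$ for the product. Detection takes $\Omega(n)$ time, so this never goes below $n^{7/3}$. For Boolean products, that is worse than the recently announced classical bound of $n^{9/4+o(1)}$ \cite{Ope26}.

\subsection{Lossless Quantum Reductions and Their Limits}

We first remove the quantum loss. As in \cite{DM25,ABL22}, all running times assume unit-cost quantum random access. Algorithms have bounded error, and the algorithm being called may be classical or quantum. We write $\tilde O(\cdot)$ and $\tilde\Omega(\cdot)$ to hide $\polylog(n)$ factors.

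\begin{theorem}\label{thm:detect}
Suppose that triangle detection in $n$-vertex graphs takes time $T(n)$. Then a quantum algorithm computes the Boolean product of two $n\times n$ matrices in time $\tilde O(n\,T(n)+n^2)$.

Likewise, for integer weights of magnitude $\poly(n)$, if negative triangle detection takes time $T(n)$, then APSP in graphs without negative cycles takes quantum time $\tilde O(n\,T(n)+n^2)$.
\end{theorem}

So time $n^{3/2-\delta}$ for detection gives time $\tilde O(n^{5/2-\delta})$ for the product, over the whole range $0\le\delta\le1/2$. This makes fast matrix multiplication a meaningful benchmark for detection. If Boolean products need quantum time $n^{2+c}$ for some $c>0$, then triangle detection needs time $\tilde\Omega(n^{1+c})$. In particular, triangles can be detected with $\tilde O(n^{5/4})$ \emph{queries} \cite{LeG14}, but any algorithm with \emph{running time} $n^{5/4-\Omega(1)}$ would take Boolean matrix multiplication below the exponent $9/4$.

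\Cref{thm:detect} is one point of a tradeoff between the two resources used in \cite{DM25}. We say that an algorithm \emph{counts up to $t$} if it returns the minimum of $t$ and the number of triangles. Detection is the case $t=1$, and exact counting is the case $t=\infty$. A reduction has \emph{width} $s$ if each of its calls is made on a superposition of at most $2^s$ instances, from a list determined by its classical data.

\begin{theorem}\label{thm:upper}
Let $\log n\le s\le n^2$ and $t\ge1$. A quantum reduction of width $O(s)$ computes the Boolean product of two $n\times n$ matrices using
\[
\tilde O\left(\frac{n^2}{s}+\frac{n^2}{\sqrt{st}}\right)
\]
calls to an algorithm that counts triangles up to $t$, and $\tilde O(n^2)$ additional time. Each graph has at most $\lceil(ns)^{1/3}\rceil$ vertices, and each entry of its adjacency matrix can be read in $\polylog(n)$ time.
\end{theorem}

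Up to polylogarithmic factors, the corners of this tradeoff are as follows.
\begin{center}
\begin{tabular}{l|c|c|c|c}
 & Algorithm called & Width & Calls & Vertices\\\hline
\cite{VW10} & detection & $1$ & $n^2$ & $n^{1/3}$\\
\Cref{thm:detect} & detection & $n^2$ & $n$ & $n$\\
\cite{DM25} & exact counting & $n^2$ & $1$ & $n$
\end{tabular}
\end{center}

On Boolean inputs, all three reductions remain correct if the $n^3$ products $\bv A_{ik}\bv B_{kj}$ are replaced by arbitrary bits. We call such reductions \emph{black-box} (\Cref{def:bb}). We also let them query these bits directly, in any superposition, and call such a query a \emph{probe}. With $\tilde O(n^{5/2})$ probes, Grover search computes the product and makes no calls at all. With $o(n^{5/2})$ probes, no point of the tradeoff can be improved.

\begin{theorem}\label{thm:lower}
Let $\log n\le s\le n^2$, and consider any black-box reduction of width $O(s)$ from Boolean matrix multiplication to counting up to $t$.
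\begin{enumerate}
\item If it makes $o(n^{5/2})$ probes, then it makes $\tilde\Omega(n^2/s+n^2/\sqrt{st})$ calls, whatever their sizes.
\item Let $t=1$ and $0\le\delta\le1/2$. If a probe costs $1$ and a call of size $m$ costs $m^{3/2-\delta}$, then its total cost is $\tilde\Omega\big(n^{5/2}/(ns)^{\delta/3}\big)$.
\end{enumerate}
With no limit on the width, both bounds hold with $s=n^2$.
\end{theorem}

\Cref{thm:upper} matches both parts. So for $0<\sigma\le2$, the best black-box reduction of width $n^{\sigma}$ keeps exactly a $(1+\sigma)/3$ fraction of the exponent saved for detection. The first part also shows that the single call of \cite{DM25} needs both of its resources. To get by with $\polylog(n)$ calls, a black-box reduction with $o(n^{5/2})$ probes must have $s=\tilde\Omega(n^2)$ and $t=\tilde\Omega(n^2)$.

Doney and Musco extend their result to algorithms with relative error $1/\poly(n)$. For triangle counts in graphs we can identify the polynomial: it is $n^2$.

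\begin{corollary}\label{cor:approx}
Let $0<\varepsilon\le1/2$. A quantum reduction computes the Boolean product of two $n\times n$ matrices using $\tilde O(1+n\sqrt\varepsilon)$ calls to an algorithm that approximates $\tr(\bv A^3)$ to relative error $\varepsilon$ on $n$-vertex graphs, and $\tilde O(n^2)$ additional time. A black-box reduction of any width that makes $o(n^{5/2})$ probes, and works with every quantum procedure of this accuracy, needs $\tilde\Omega(n\sqrt\varepsilon)$ calls.
\end{corollary}

Our lower bounds do not cover reductions that exploit the product structure of the bits $\bv A_{ik}\bv B_{kj}$. Some restriction of this kind is necessary, since fast matrix multiplication takes $o(n^{5/2})$ time and makes no calls.

\subsection{Proof Summary}

Fix $\bv A$ and $\bv B$. A detection call tells us whether a chosen set of entries of $\bv A\bv B$ contains a nonzero, so recovering the product is a group testing problem on $n^2$ items. Belovs \cite{Bel15} showed that $O(\sqrt k)$ quantum tests find $k$ marked items among $N$, which already gives $O(n)$ calls. The difficulty is the time between the calls. The implementation of Montanaro and Shao \cite{MS20}, which builds on \cite{ABRW16}, takes time $\tilde O(N\sqrt k)$. Here that is $\tilde O(n^3)$, the cost of naive multiplication.

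We instead run Bernstein-Vazirani slowly. Each of $s$ items has a qubit that starts at $\ket0$. We alternate the Bernstein-Vazirani phase oracle with a rotation of every qubit by a small angle $\theta$. After about $1/\theta$ steps, the qubits of unmarked items have turned to $\ket1$. Those of marked items never move more than about $\theta$ from $\ket0$. On one qubit, this is a unitary form of the Zeno bomb tester of Kwiat et al.\ \cite{KWH95}. On $s$ qubits, it means that the queried set contains only about $s\theta^2$ marked items. So for $\theta\approx\sqrt{t/s}$, counting up to $t$ suffices to implement the phase oracle.

Rotating the qubits one by one would cost $s$ per step. But the joint rotation is evolution under a Hamiltonian of norm $s$ for time $\theta$, and with random access it can be simulated in time $\tilde O(1+s\theta)$. All of the steps together then cost $\tilde O(s)$. To obtain \Cref{thm:upper}, we combine this primitive with hashing and with the block decomposition of \cite{VW10}.

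For \Cref{thm:lower}, we simulate calls by probes. Grover search does this directly for small calls. Before a large call, an advisor who knows the input names any of its $2^{O(s)}$ instances that covers many unknown bits but few ones, and lists those ones. This adapts the list of all-zero rectangles in the cell-probe data structure of Larsen and Williams \cite{LW17}. Every remaining instance either has at least $t$ ones or has only $\tilde O(ns)$ unknown bits, so the call takes $\tilde O(\sqrt{nst})$ probes. The advice totals $o(n^2)$ bits. We can therefore guess it and apply the strong direct product theorem for OR \cite{KSW07}.

\section{Preliminaries}

\subsection{Notation}

Let $[n]=\{1,\ldots,n\}$. Logarithms are in base $2$, and $n$ is sufficiently large. Bold letters denote vectors, matrices and tensors, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. For a nonnegative integer vector $\bv w$, a \emph{$t$-query} on a set $E$ of coordinates returns $\min(t,\sum_{e\in E}\bv w_e)$. All of our counts are at most $\poly(n)$, so we may assume that $t\le\poly(n)$.

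``With high probability'' means with probability $1-n^{-c}$, for a constant $c$ as large as we wish. Each subroutine is run at most $\poly(n)$ times, so a union bound covers all such events. We stop any run that exceeds its stated resource bounds.

\subsection{Computational Model and Black-Box Reductions}\label{sec:model}

Time is the number of one-qubit, two-qubit and random-access gates. A random-access gate swaps a fixed qubit with the memory qubit whose address is held in an index register. A graph algorithm reads its input through an adjacency oracle, so its running time may be less than $n^2$.

Suppose that such an algorithm computes a function in time $T$. We can take a majority over $O(\log n)$ runs, copy out the answer, and reverse the runs. This evaluates the function on a superposition of graphs, with error $1/\poly(n)$ in norm, using $\tilde O(T)$ gates and adjacency queries. We therefore treat calls as exact unitaries.

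\begin{definition}[Black-Box Reduction]\label{def:bb}
A black-box reduction is a quantum algorithm that, for every $\bv W\in\{0,1\}^{n\times n\times n}$, outputs the matrix $\big(\bigvee_k\bv W_{ijk}\big)_{i,j}$ with probability at least $2/3$. It has unlimited time and memory and may make intermediate measurements. It accesses $\bv W$ in two ways.
\begin{itemize}
\item A \emph{probe} is the unitary $\ket{i,j,k,z}\mapsto\ket{i,j,k,z\oplus\bv W_{ijk}}$.
\item For a \emph{call} of width $s$, the reduction uses its measurement outcomes so far to choose tensors $\bv Q^x$, $x\in\{0,1\}^s$, with nonnegative integer entries bounded by a fixed polynomial in $n$. The call is the unitary $\ket{x,z}\mapsto\ket{x,\,z\oplus\min(t,\langle\bv Q^x,\bv W\rangle)}$. Its \emph{size} is the least integer $m\ge1$ such that every $\bv Q^x$ has at most $m^3$ nonzero entries.
\end{itemize}
Resources are counted in the worst case over $\bv W$ and over measurement outcomes.
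\end{definition}

For a Boolean product we set $\bv W_{ijk}=\bv A_{ik}\bv B_{kj}$. We call $k$ a \emph{witness} for $(i,j)$ if $\bv W_{ijk}=1$. Given $I,J,K\subseteq[n]$ and $E\subseteq I\times J$, form the tripartite graph on disjoint copies of $I,K,J$ whose edges are given by $\bv A$ on $I\times K$, by $\bv B$ on $K\times J$, and by $E$ on $I\times J$. Its number of triangles is
\begin{equation}\label{eq:graph}
\sum_{(i,j)\in E}\ \sum_{k\in K}\bv W_{ijk}.
\end{equation}
Our calls, and those of \cite{VW10}, have this form, and a graph on $m$ vertices gives a call of size at most $m$. The call of \cite{DM25} has $\bv Q^{\bv C}_{ijk}=\bv C_{ji}$.

In the lower bound of \Cref{cor:approx}, a call instead applies, controlled on $x$, a unitary that depends on $\bv Q^x$ and $\bv W$, or the inverse of that unitary. Applied to a blank workspace, the unitary outputs $\langle\bv Q^x,\bv W\rangle$ to relative error $\varepsilon$ with probability at least $2/3$.

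\subsection{Known Quantum Tools}

\begin{fact}[Hamiltonian Simulation \cite{LC19}]\label{fact:sim}
Let $s\le\poly(n)$ be a power of two, let $U_1,\ldots,U_s$ be Hermitian unitaries, and let $H=\frac1s\sum_eU_e$. For $|\tau|\le1$, one can implement $e^{-i\tau H}$ to error $1/\poly(n)$ using $O(\log n)$ controlled applications of $\sum_e\ket e\!\bra e\otimes U_e$ and $\polylog(n)$ other gates.
\end{fact}

\begin{fact}[Quantum Counting \cite{BBHT98,BHMT02}]\label{fact:count}
Consider a string of $N\le\poly(n)$ bits, of which an unknown number $c$ are ones. With high probability, $\tilde O(\sqrt{Nt})$ queries suffice to compute $\min(t,c)$, and $\tilde O(\sqrt{N/\varepsilon})$ queries suffice to approximate $c$ to relative error $\varepsilon$.
\end{fact}

For the first bound, find up to $t$ ones in turn. With $r$ ones left, a search takes $O(\sqrt{N/r})$ expected queries. For the second, use the first with $t=\lceil1/\varepsilon\rceil$. If $c\ge t$, apply amplitude estimation with $M=O(\sqrt{N/\varepsilon})$ queries, which has error $O(\sqrt{cN}/M+N/M^2)$.

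\begin{fact}[Strong Direct Product Theorem {\cite[Theorem 14]{KSW07}}]\label{fact:sdpt}
There are constants $\alpha,\gamma>0$ such that a quantum algorithm that computes the ORs of $k$ separate $n$-bit strings with at most $\alpha k\sqrt n$ queries has worst-case success probability at most $2^{-\gamma k}$.
\end{fact}

We use \Cref{fact:sdpt} with $k=n^2$, where the task is exactly that of \Cref{def:bb}.

\subsection{Bernstein-Vazirani with Truncated Counts}

The new quantum ingredient in our reductions is the following theorem, proved in \Cref{app:quantum}.

\begin{theorem}[Truncated Bernstein-Vazirani]\label{thm:bv}
Let $s\le\poly(n)$ be a power of two, let $t\ge1$, and let $1\le p\le\polylog(n)$. A quantum algorithm finds the support of any $\bv w\in\{0,\ldots,p\}^s$ with high probability, using $\tilde O(1+\sqrt{s/t})$ $t$-queries and $\tilde O(s)$ additional time. Each query is on a set $\{e\in I:\bv x_e=1\}$, where $\bv x$ is held in $s$ qubits and the interval $I\subseteq[s]$ is held in $O(\log n)$ qubits.
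\end{theorem}

\section{Main Results}

In \Cref{sec:classical} we reduce the Boolean product to the problem solved by \Cref{thm:bv}. In \Cref{sec:sim} we give the simulation behind the lower bounds. \Cref{sec:proofs} then derives the results stated in the introduction.

\subsection{Classical Reductions to Support Recovery}\label{sec:classical}

We first extend \Cref{thm:bv} to vectors with many more than $s$ coordinates. We use two standard ideas: estimating the size of a set by hashing \cite{Sto83}, and decoding an isolated item from tests on the bits of its index, as in sublinear-time group testing (e.g., \cite{CJBJ13}).

\begin{proposition}[Support Recovery for Long Vectors]\label{prop:sparse}
Let $N\le\poly(n)$, $\log n\le s\le n^2$ and $p\le\polylog(n)$. Let $\bv w\in\{0,\ldots,p\}^N$ have an unknown number $\ell$ of nonzero entries. With high probability, a quantum algorithm finds the support of $\bv w$ using
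\[
\tilde O\big((1+\ell/s)(1+\sqrt{s/t})\big)
\]
$t$-queries and $\tilde O(\ell+s)$ additional time. Each queried set is determined by $O(s)$ qubits and classical data, and membership in it can be tested in $\polylog(n)$ time.
\end{proposition}

\begin{proof}
Round $s$ up to a power of two. We work in rounds. Coordinates that have been found are recorded in a table and left out of all later queries. Let $S$ be the part of the support not yet found. A round first makes one query to test if $S$ is empty, and stops if so. Otherwise it takes three steps.

\smallskip\noindent\textbf{Estimating $|S|$.}
For each power of two $\rho\le N$, query $O(\log n)$ independent random sets, each containing the coordinates pairwise independently with probability $1/\rho$. Such a set meets $S$ with probability at most $|S|/\rho$. By Chebyshev's inequality, it does so with probability at least $1-\rho/|S|$. Take the largest $\rho$ for which at least half of the sets meet $S$, noting that $\rho=1$ always qualifies. With high probability, $|S|/8\le\rho\le4|S|$.

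\smallskip\noindent\textbf{Hashing.}
Let $M=\max(s,32\rho)$, so that $4|S|\le M\le\max(s,128|S|)$. Draw a $d$-wise independent function $h:[N]\to[M]$ with $d=\Theta(\log n)$, which can be evaluated in $\polylog(n)$ time. For $r\in[s]$, \emph{bucket} $r$ is the set $S\cap h^{-1}(r)$. A bucket has $d$ or more elements with probability at most $\binom{|S|}{d}M^{-d}\le4^{-d}$. So with high probability every bucket has fewer than $d$.

\smallskip\noindent\textbf{Decoding.}
For each of the $O(\log n)$ bit positions $b$ of an index, and each $a\in\{0,1\}$, define a vector $\bv v^{b,a}$ of length $s$. Its entry $r$ is the sum of $\bv w_e$ over those $e$ in bucket $r$ whose bit $b$ equals $a$. These entries are at most $pd$. A $t$-query to $\bv v^{b,a}$ on $X\subseteq[s]$ is a $t$-query to $\bv w$ on
\[
\{e\in[N]\ :\ e\text{ has not been found},\ h(e)\in X,\ \text{bit $b$ of $e$ equals $a$}\}.
\]
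So \Cref{thm:bv} finds the supports of all the $\bv v^{b,a}$, with queries of the required form. Bucket $r$ has exactly one element if and only if, for every $b$, exactly one of $\bv v^{b,0}_r$ and $\bv v^{b,1}_r$ is nonzero. In that case the supports spell out the element, and we record it.

\smallskip
A round uses $\tilde O(1+\sqrt{s/t})$ queries and $\tilde O(s)$ time, so it remains to count the rounds. Let $\mu=\min(|S|,s)$. Each $e\in S$ is alone in one of the $s$ buckets with probability at least $\frac sM(1-\frac{|S|}M)\ge\frac{3s}{4M}$. The number of such elements thus has expectation at least $\mu/200$, and it never exceeds $\mu$. Hence it is at least $\mu/400$ with probability at least $1/400$. After $O(\ell/s+\log n)$ rounds in which this happens, $S$ is empty. By a Chernoff bound, the total number of rounds is $O(\ell/s+\log n)$ with high probability.
\end{proof}

An entry of $\bv A\bv B$ can be as large as $n$, while \Cref{prop:sparse} needs small entries. We fix this by sampling the inner index, as in Seidel's algorithm for finding witnesses \cite{Sei95}. We then split into blocks and discard entries once they are found, following \cite{VW10}.

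\begin{proposition}[Products via Support Recovery]\label{prop:blocks}
Let $\log n\le s\le n^2$, $t\ge1$ and $m=\lceil(ns)^{1/3}\rceil$. There is a black-box reduction of width $O(s)$ that succeeds with high probability using no probes, $\tilde O(n^2/s+n^2/\sqrt{st})$ calls, and $\tilde O(n^2)$ additional time. Every call has the form \eqref{eq:graph}, where $I,J,K$ lie in intervals of length at most $m/3$, and membership in $E$ and $K$ can be tested in $\polylog(n)$ time.
\end{proposition}

\begin{proof}
Let $p=\Theta(\log n)$ be a sufficiently large integer. Set $V_0=[n]$, and obtain $V_{a+1}$ from $V_a$ by keeping each element independently with probability $1/2$. With high probability $V_p$ is empty. Given $V_a$, a pair $(i,j)$ with more than $p$ witnesses in $V_a$ has no witness in $V_{a+1}$ with probability at most $2^{-p}$. So with high probability, for all $a<p$,
\begin{equation}\label{eq:few}
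\text{every pair with no witness in $V_{a+1}$ has at most $p$ witnesses in $V_a$.}
\end{equation}

Split $[n]$ into $O(n/m)$ intervals of length at most $m/3$. We maintain a set $F$ of pairs, initially empty. For $a=p-1,\ldots,0$, go through all triples $(I,J,K')$ of intervals. For each, let $K=K'\cap V_a$ and consider the vector indexed by $I\times J$ with
\[
\bv w_{ij}=\sum_{k\in K}\bv W_{ijk}\ \text{ if }(i,j)\notin F,\qquad\bv w_{ij}=0\ \text{ if }(i,j)\in F.
\]
Find its support using \Cref{prop:sparse}, and add the support to $F$. A $t$-query to $\bv w$ on a set $E'$ is the call \eqref{eq:graph} with $E=E'\setminus F$.

By induction, when level $a$ begins, $F$ is the set of pairs with a witness in $V_{a+1}$. Indeed, this and \eqref{eq:few} bound all entries of $\bv w$ by $p$. So \Cref{prop:sparse} applies, and the level adds exactly the remaining pairs with a witness in $V_a$. After level $0$, the set $F$ is the support of the desired matrix.

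We invoke \Cref{prop:sparse} $O(p(n/m)^3)=\tilde O(n^2/s)$ times. The supports found are disjoint, so their sizes $\ell$ sum to at most $n^2$. The quantities $1+\ell/s$ therefore sum to $\tilde O(n^2/s)$. This gives $\tilde O\big((n^2/s)(1+\sqrt{s/t})\big)$ calls and $\tilde O(n^2)$ additional time.
\end{proof}

\subsection{Simulating Calls by Probes}\label{sec:sim}

By \Cref{fact:count}, a call of size $m$ can be simulated with $\tilde O(\sqrt{tm^3})$ probes. The next proposition shows that, at width $O(s)$, a call gains nothing once $m^3$ exceeds roughly $ns$.

\begin{proposition}[Simulation of Calls]\label{prop:sim}
There is a constant $c$ for which the following holds. Let $\log n\le s\le n^2$, $t\le s$ and $\Lambda=ns\log^2n$, and say that a call of size $m$ is \emph{large} if $m^3>\Lambda$. No black-box reduction of width $O(s)$ satisfies both of the following conditions on every run:
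\begin{enumerate}
\item[(i)] It makes at most $n^2/\sqrt s$ large calls.
\item[(ii)] Its number of probes $P$ and its call sizes $m_1,m_2,\ldots$ satisfy
\[
P+\log^cn\cdot\sum_j\sqrt{t\cdot\min(m_j^3,\Lambda)}\ \le\ \alpha n^{5/2},
\]
where $\alpha$ is the constant of \Cref{fact:sdpt}.
\end{enumerate}
For $s=n^2$, the same holds with no limit on the width.
\end{proposition}

\begin{proof}
Suppose that such a reduction exists. We simulate it using probes and classical advice, stopping if it is about to violate (i) or (ii). We then remove the advice.

Write the entries of each $\bv Q^x$ in binary, and let $Q_{x,b}\subseteq[n]^3$ be the set of positions at which bit $b$ is set. There are $O(\log n)$ values of $b$. If $\bv W$ has $c_{x,b}$ ones in $Q_{x,b}$, then
\[
\min(t,\langle\bv Q^x,\bv W\rangle)=\min\Big(t,\ \sum_b2^b\min(t,c_{x,b})\Big).
\]
So it suffices to compute each $\min(t,c_{x,b})$.

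\smallskip\noindent\textbf{The Advice.}
The simulator keeps a classical set $Z\subseteq[n]^3$, initially empty, on which it knows $\bv W$. Before each large call, an advisor who knows $\bv W$ and all measurement outcomes so far looks for the first pair $(x,b)$ such that
\[
|Q_{x,b}\setminus Z|>\Lambda\quad\text{and}\quad\bv W\text{ has fewer than $t$ ones in }Q_{x,b}\setminus Z.
\]
If there is one, the advisor sends the bit $1$, the pair $(x,b)$, and the number and positions of these ones. The simulator now knows $\bv W$ on $Q_{x,b}$, and adds this set to $Z$. This repeats until no such pair remains, when the advisor sends the bit $0$.

A message naming a pair has $O(s+t\log n)=O(s\log n)$ bits. It adds more than $\Lambda$ positions to $Z$, so there are at most $n^3/\Lambda$ such messages in the entire run. By (i), the total length of the advice on every run is at most
\[
\beta=O\left(\frac{n^3}{\Lambda}\cdot s\log n\right)+\frac{n^2}{\sqrt s}=o(n^2).
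\]

\smallskip\noindent\textbf{Answering a Call.}
Consider a call of size $m$ and a pair $(x,b)$. The simulator can compute $Q_{x,b}\setminus Z$ without probes. If this set has more than $\Lambda$ elements, then the call is large. As the advisor has stopped, the set contains at least $t$ ones, and $\min(t,c_{x,b})=t$. Otherwise the set has at most $\min(m^3,\Lambda)$ elements. The simulator counts its ones up to $t$ using \Cref{fact:count}, adds the known number of ones in $Q_{x,b}\cap Z$, and truncates at $t$.

We run this procedure controlled on $x$, copy out the answer, and reverse it. For a suitable constant $c$, this implements the call to error $n^{-3}$ with at most $\log^cn\cdot\sqrt{t\min(m^3,\Lambda)}$ probes. By (ii), there are $O(n^{5/2})$ calls, and the simulation makes at most $\alpha n^{5/2}$ probes. So it succeeds with probability at least $1/2$ on every $\bv W$.

\smallskip\noindent\textbf{Removing the Advice.}
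Replace each advice bit by a fair coin. Stop if a message is malformed or if the probe budget $\alpha n^{5/2}$ would be exceeded. For fixed $\bv W$, each correct advice bit is determined by the measurement outcomes and advice that precede it. Each run of the advised simulation therefore occurs in the new algorithm with at least $2^{-\beta}$ times its original probability. The new algorithm makes at most $\alpha n^{5/2}$ probes and succeeds on every $\bv W$ with probability at least $2^{-\beta-1}>2^{-\gamma n^2}$. This contradicts \Cref{fact:sdpt}.

Finally, every call has size at most $n$. If $s=n^2$ then no call is large, no advice is sent, and the width plays no role.
\end{proof}

\subsection{Proof of Main Results}\label{sec:proofs}

\begin{proof}[Proof of \Cref{thm:upper}]
Apply \Cref{prop:blocks} with $\bv W_{ijk}=\bv A_{ik}\bv B_{kj}$. By \eqref{eq:graph}, each call counts triangles up to $t$ in a graph with at most $m$ vertices. Its three parts can be indexed by intervals, leaving unused vertices isolated. An entry of its adjacency matrix is then determined by an entry of $\bv A$ or $\bv B$ and a membership test for $K$, or by a membership test for $E$. This takes $\polylog(n)$ time.
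\end{proof}

\begin{proof}[Proof of \Cref{thm:detect}]
For Boolean products, take $s=n^2$ and $t=1$ in \Cref{thm:upper}. There are $\tilde O(n)$ calls on graphs with at most $n$ vertices. As explained in \Cref{sec:model}, each takes time $\tilde O(T(n))$.

For APSP we use the standard route of \cite{VW10}. By repeated squaring, it suffices to compute $O(\log n)$ products of the form $\min_k(\bv A_{ik}+\bv B_{kj})$, where missing edges are given a large $\poly(n)$ weight. We find all entries of such a product by simultaneous binary search, in $O(\log n)$ stages. In a stage with thresholds $\bv D_{ij}$, let $\bv W_{ijk}=1$ exactly when $\bv A_{ik}+\bv B_{kj}<\bv D_{ij}$, and apply \Cref{prop:blocks} with $s=n^2$ and $t=1$. To answer a call, put weights $\bv A_{ik}$ on $I\times K$, weights $\bv B_{kj}$ on $K\times J$, and weights $-\bv D_{ij}$ on $E$. The sum \eqref{eq:graph} is positive exactly when this graph has a negative triangle.
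\end{proof}

\begin{proof}[Proof of \Cref{thm:lower}]
We begin with the first part for $t\le s$. Suppose that the reduction makes at most $n^2/(\sqrt{st}\log^{c+2}n)$ calls, with $c$ as in \Cref{prop:sim}. Then condition (i) holds. Since $\sqrt{t\Lambda}=\sqrt{nst}\log n$, the left side of (ii) is at most $o(n^{5/2})+n^{5/2}/\log n$. So (ii) holds too, a contradiction. The reduction therefore makes $\tilde\Omega(n^2/\sqrt{st})$ calls, and this is the larger term when $t\le s$.

For $t>s$, suppose that there are at most $R$ calls. Each is a unitary on at most $r=O(s+\log n)=O(s)$ qubits. Follow each call by a uniformly random Pauli operator on those qubits. With probability at least $4^{-rR}$ all of these operators are the identity, so the modified algorithm succeeds with probability at least $\frac23\cdot4^{-rR}$. However, a unitary followed by a random Pauli operator is the completely depolarizing channel, whatever the unitary is. So the modified algorithm can be run using only its $o(n^{5/2})$ probes. \Cref{fact:sdpt} gives $\frac23\cdot4^{-rR}\le2^{-\gamma n^2}$, and hence $R=\Omega(n^2/s)$. This is the larger term when $t>s$.

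For the second part, suppose that every run costs at most $n^{5/2}/\big((ns)^{\delta/3}\log^{c+2}n\big)$. A large call costs at least $(ns)^{1/2-\delta/3}$, so there are at most $n^2/\sqrt s$ large calls, and (i) holds. For every $m$,
\[
\sqrt{\min(m^3,\Lambda)}\ \le\ m^{3/2-\delta}\,\Lambda^{\delta/3}\ \le\ m^{3/2-\delta}\,(ns)^{\delta/3}\log n.
\]
So the left side of (ii) is at most $n^{5/2}/\log n$, again contradicting \Cref{prop:sim}.

With no limit on the width, both applications of \Cref{prop:sim} remain valid with $s=n^2$. In the remaining case $t>n^2$, the claim is only that some call is needed, which follows from \Cref{fact:sdpt}.
\end{proof}

\begin{proof}[Proof of \Cref{cor:approx}]
The number of triangles is $\tr(\bv A^3)/6$. An estimate with relative error $\varepsilon\le1/2$ is zero exactly when this number is zero, so it lets us count up to $1$. If $\varepsilon\le1/4$, let $t=\lfloor1/(4\varepsilon)\rfloor$. Rounding the estimate gives the exact count when the count is at most $t$, and gives at least $t$ otherwise. In both cases we can count up to some $t=\Omega(1/\varepsilon)$. \Cref{thm:upper} with $s=n^2$ then uses $\tilde O(1+n\sqrt\varepsilon)$ calls.

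For the lower bound, consider the procedure that splits $\bv Q^x$ into the sets $Q_{x,b}$ of \Cref{prop:sim}, and estimates the number of ones in each to relative error $\varepsilon$ using \Cref{fact:count}. The weighted sum of these estimates approximates $\langle\bv Q^x,\bv W\rangle$ to relative error $\varepsilon$. As a unitary, this procedure uses $\tilde O(n^{3/2}/\sqrt\varepsilon)$ probes, and so does its inverse. The reduction must work with it. By \Cref{fact:sdpt}, the combined algorithm makes more than $\alpha n^{5/2}$ probes, so there are $\tilde\Omega(n\sqrt\varepsilon)$ calls.
\end{proof}

\section{Conclusion and Open Questions}

For black-box reductions from Boolean matrix multiplication, a call of width $s$ that counts up to $t$ is worth $\min(s,\sqrt{st})$ entries of the product, up to polylogarithmic factors. This rate can be achieved with only $\tilde O(n^2)$ additional time. Several questions remain.

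\begin{itemize}
\item Is there a converse to \Cref{thm:detect}? Boolean products can be computed polynomially faster than by Grover search, so even a lossy converse would give triangle detection in time $n^{3/2-\Omega(1)}$.
\item Can a reduction that uses the product structure make do with $n^{1-\Omega(1)}$ detection calls on $O(n)$-vertex graphs and $\tilde O(n^2)$ additional time? For negative triangles, such a reduction together with Grover search would solve APSP in time $n^{5/2-\Omega(1)}$.
\item The reduction of \cite{DM25} recovers the integer product, while ours recovers its support. How many calls that count up to $t$ are needed for the integer product of two $0/1$ matrices?
\item Can \Cref{thm:bv} be achieved without random-access gates? Rotating the qubits one by one takes $\tilde O(s^{3/2})$ gates when $t=1$.
\end{itemize}

\appendix

\section{Proof of Truncated Bernstein-Vazirani}\label{app:quantum}

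Let $Y$ be the Pauli matrix for which
\[
R_\theta=e^{-i\theta Y}=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.
\]
We first show that a nontrivial phase prevents small rotations from adding up.

\begin{proposition}[One Qubit]\label{prop:qubit}
Let $q\ge2$ and $w\in\{1,\ldots,q-1\}$ be integers, let $0<\theta\le\pi/2$, and let $G=R_\theta\cdot\mathrm{diag}(1,e^{2\pi iw/q})$. Then $|\bra1G^r\ket0|\le q\theta/2$ for every integer $r\ge0$.
\end{proposition}

\begin{proof}
Let $\phi=\pi w/q$, so that $\sin\phi\ge\sin(\pi/q)\ge2/q$. The unitary $V=e^{-i\phi}G$ has determinant $1$ and trace $2\cos\theta\cos\phi$. Write this trace as $2\cos\lambda$. Then $|\sin\lambda|\ge\sin\phi>0$, and the Cayley-Hamilton theorem gives
\[
V^r=\frac{\sin(r\lambda)\,V-\sin((r-1)\lambda)\,\bv I}{\sin\lambda}.
\]
Since $|\bra1V\ket0|=\sin\theta$, we have $|\bra1G^r\ket0|\le\sin\theta/|\sin\lambda|\le q\theta/2$.
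\end{proof}

\begin{proof}[Proof of \Cref{thm:bv}]
We may assume that $p\le t$. Otherwise $t\le\polylog(n)$, and we use each query only to test for zero. This gives $1$-queries to the entrywise minimum of $\bv w$ and $1$, which has the same support as $\bv w$. We then proceed with $p=t=1$, changing the claimed bound by a $\polylog(n)$ factor. Set
\[
q=p+1,\qquad L=\left\lceil2q\cdot\max\big(1,\sqrt{s/t}\big)\right\rceil,\qquad\theta=\frac{\pi}{2L}.
\]

\smallskip\noindent\textbf{The Ideal Algorithm.}
Let $U\ket{\bv x}=e^{2\pi i\langle\bv w,\bv x\rangle/q}\ket{\bv x}$ for $\bv x\in\{0,1\}^s$, and let $\ket{\psi_r}=(R_\theta^{\otimes s}U)^r\ket{0^s}$. Both operators are tensor products of one-qubit gates, so each $\ket{\psi_r}$ is a product state. If $\bv w_e=0$, then qubit $e$ of $\ket{\psi_L}$ is $R_{\pi/2}\ket0=\ket1$. If $\bv w_e\neq0$, then by \Cref{prop:qubit}, measuring qubit $e$ of any $\ket{\psi_r}$ gives $1$ with probability at most
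\begin{equation}\label{eq:small}
\left(\frac{q\theta}{2}\right)^2\le\frac{\pi^2}{64}\min\left(1,\frac ts\right)\le\frac16\min\left(1,\frac ts\right).
\end{equation}
We prepare and measure $\ket{\psi_L}$ a total of $O(\log n)$ times, and output the coordinates that are ever $0$. With high probability this is the support of $\bv w$. It remains to implement the two operators.

\smallskip\noindent\textbf{The Phase Oracle.}
Let $u=t+\lceil C\log n\rceil$ for a large constant $C$, and let $\bv x$ be the result of measuring any $\ket{\psi_r}$. The number of coordinates with $\bv w_e\ne0$ and $\bv x_e=1$ is a sum of independent bits. By \eqref{eq:small}, its mean is at most $t/6\le u/6$, so by a Chernoff bound it exceeds $u$ with probability at most $2^{-u}$. Thus
\begin{equation}\label{eq:tail}
\Pr\big[\langle\bv w,\bv x\rangle>pu\big]\le n^{-C}.
\end{equation}

When $\langle\bv w,\bv x\rangle\le pu$, we can compute it exactly by recursion on dyadic intervals, starting from $I=[s]$. Query the set $\{e\in I:\bv x_e=1\}$. If the answer is less than $t$, it is the exact sum over this set. It is also exact if $|I|=1$, because $p\le t$. Otherwise, recurse on the two halves of $I$ and add the results. The intervals split at any one depth are disjoint, and each contributes at least $t$ to $\langle\bv w,\bv x\rangle$, so there are at most $pu/t$ of them. The recursion therefore makes at most $1+2(pu/t)\log s=\polylog(n)$ queries.

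Run this recursion reversibly with that fixed number of queries, padding with empty intervals, and return $0$ if it has not finished. Multiply by $e^{2\pi iy/q}$, where $y$ is the value returned, and reverse the computation. This takes $\polylog(n)$ queries and time. It implements a diagonal unitary $\tilde U$ that agrees with $U$ whenever $\langle\bv w,\bv x\rangle\le pu$. By \eqref{eq:tail}, $\|(\tilde U-U)\ket{\psi_r}\|\le2n^{-C/2}$ for every $r$.

\smallskip\noindent\textbf{The Rotation.}
Let $Y_e$ denote $Y$ acting on qubit $e$, and let $H=\frac1s\sum_eY_e$. Then $R_\theta^{\otimes s}=e^{-is\theta H}$. A controlled application of $\sum_e\ket e\!\bra e\otimes Y_e$ takes three gates: a random-access gate fetches qubit $e$, a controlled $Y$ acts on it, and a second random-access gate returns it. Split the evolution into $\lceil s\theta\rceil$ equal pieces and apply \Cref{fact:sim} to each. This implements $R_\theta^{\otimes s}$ to error $n^{-C/2}$ in time $\tilde O(1+s\theta)$.

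\smallskip\noindent\textbf{Total Error and Cost.}
Each implemented step is unitary, and it differs from the ideal step by at most $3n^{-C/2}$ on the ideal state. So the final state is within $3Ln^{-C/2}$ of $\ket{\psi_L}$, which is an arbitrarily small inverse polynomial for large $C$. We use $\tilde O(L)=\tilde O(1+\sqrt{s/t})$ queries. Since $L\theta=\pi/2$, the additional time, including the measurements, is $\tilde O(L+sL\theta+s)=\tilde O(s)$.
\end{proof}

\end{document}
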